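# A short proof of clustering inconsistency for Pitman–Yor mixture models with a prior on the precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet process (DP) and Pitman–Yor process (PY) mixtures are often used to estimate how many groups a dataset contains. With fixed hyperparameters, both can be inconsistent for this number. A prior on the precision $\alpha$ can repair the DP. Lawless et al. (2023) showed that it does not repair the PY when the discount $\sigma\in(0,1)$ is fixed and the data come from one component. Their proof imports an asymptotic estimate for integrals over $\alpha$ and a general inconsistency theorem with a condition on the likelihood. We give a self-contained proof, a few lines long, that needs neither. It uses the symmetry of the sample, the fact that a predictive density integrates to one, and the Cauchy–Schwarz inequality. All six regularity assumptions of the original theorem become unnecessary, and the proof gives an explicit bound at every sample size $n\ge3$.

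## 1. Introduction

A mixture model attributes each observation to one of several latent populations, and so partitions the sample into clusters. Nonparametric priors on the mixing measure, such as the DP (Ferguson, 1973; Lo, 1984) and the PY (Pitman and Yor, 1997), leave the number of clusters free. When the data come from a finite mixture, one may ask whether the posterior of this number concentrates at the true number of components.

Miller and Harrison (2013) gave a negative answer for a Gaussian DP mixture, by showing that partitions which isolate one observation keep a share of the posterior mass. Miller and Harrison (2014) developed this idea into a general theorem for DP and PY mixtures with fixed hyperparameters. That theorem has a condition on marginal likelihoods, which they verify separately for bounded families and for exponential families. Under the same condition, Alamichel et al. (2022) covered Gibbs-type priors. Quantitative results for particular classes of kernels are given by Yang et al. (2019) and, for the DP, by Ascolani (2026).

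In the positive direction, Ascolani et al. (2022) proved that a DP mixture can become consistent once $\alpha$ has a prior. Lawless et al. (2023) showed that, under the same assumptions, a PY mixture with fixed discount is inconsistent for single-component data. They factor a ratio of posterior probabilities into two terms. One is handled by the asymptotics of Ascolani et al. (2022), and the other by the theorem of Miller and Harrison (2014). A PY with random $\alpha$ is of Gibbs type, so one could instead use Alamichel et al. (2022, Proposition 1). That route needs a Laplace approximation and, again, the theorem of Miller and Harrison.

We prove the theorem of Lawless et al. (2023) without any of these results. The idea of isolating one observation is Miller and Harrison's. Our contribution is to notice that the likelihood cost of doing so never has to be estimated. It is governed by a leave-one-out predictive density, and it suffices that this density has total mass one. To our knowledge, this observation has not been used for the problem before.

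## 2. Preliminaries

We mostly keep the notation of Lawless et al. (2023). Let $k(x|\theta)$ be a jointly measurable family of probability densities with respect to a $\sigma$-finite measure $\mathrm dx$ on $\mathbb X$. The observations are drawn as

$$X_i\overset{\text{iid}}{\sim}P,\qquad P\text{ having density } f=\sum_{j=1}^t p_j\,k(\cdot|\theta_j^\star).\tag{1}$$

Expectations $\mathbb E$ and almost sure statements refer to (1). The letter $p$ refers to the fitted model

$$X_i|\theta_i\overset{\text{ind}}{\sim}k(\cdot|\theta_i),\qquad \theta_i|\tilde P\overset{\text{iid}}{\sim}\tilde P,\qquad \tilde P|\alpha\sim\mathrm{PY}(\alpha,\sigma,Q_0),\qquad\alpha\sim\pi_1,\tag{2}$$

where $\sigma\in(0,1)$ is fixed and $\pi_1$ is a probability distribution on $(0,\infty)$.

Let $\tau_s(n)$ be the set of partitions of $\{1,\dots,n\}$ into $s$ blocks, and let $K_n$ be the number of blocks of the latent partition in (2). A partition $A\in\tau_s(n)$ with block sizes $a_1,\dots,a_s$ has prior probability (Pitman, 2006, Section 3.2)

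$$p(A)=\int p(A|\alpha)\,\pi_1(\mathrm d\alpha),\qquad p(A|\alpha)=\frac{\prod_{i=1}^{s-1}(\alpha+i\sigma)}{(1+\alpha)_{(n-1)}}\prod_{j=1}^s(1-\sigma)_{(a_j-1)},\tag{3}$$

where $z_{(l)}=z(z+1)\cdots(z+l-1)$. Its posterior probability is

$$p(A|x_{1:n})=\frac{p(A)\prod_{j=1}^s m(x_{A_j})}{p(x_{1:n})},\qquad m(x_S)=\int\prod_{i\in S}k(x_i|\theta)\,Q_0(\mathrm d\theta),\tag{4}$$

where $p(x_{1:n})$ is the sum of the numerators over all partitions. Each $m(x_S)$ is a probability density, so $m(X_S)$ is almost surely finite. For $i\in S$, the definition gives

$$\int m(x_S)\,\mathrm dx_i=m(x_{S\setminus\{i\}}),\qquad\text{and}\qquad m(x_{S\setminus\{i\}})=0\ \Longrightarrow\ m(x_S)=0.\tag{5}$$

The Hellinger affinity between the true density and the prior predictive density of one observation is

$$\rho=\int\sqrt{f(x)\,m(x)}\,\mathrm dx=\mathbb E\sqrt{m(X_1)/f(X_1)}.$$

We may take $\rho>0$ throughout. Indeed, if $\rho=0$, then $m(X_1)=0$ and hence $p(X_{1:n})=0$ almost surely, so Bayes' formula does not define a posterior. As in Miller and Harrison (2014), we set (4) to zero when its denominator vanishes, which makes inconsistency trivial in that case.

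## 3. Theoretical result

Lawless et al. (2023) impose three assumptions on $\pi_1$, two on $k$ and one on $Q_0$. They are listed in Appendix A. The following statement contains their Theorem 1 and uses none of them.

**Theorem 1** *Let $\pi_1$, $k$ and $Q_0$ be arbitrary, and let $P$ be as in (1) with $t=1$. For every $n\ge3$,*

$$\mathbb E\,p(K_n=1|X_{1:n})\le1-\frac{\sigma\rho^2}{4}.$$

*Consequently $p(K_n=1|X_{1:n})$ does not converge to $1$ in probability, and almost surely*

$$p(K_n=1|X_{1:n})\not\to1\quad\text{as }n\to\infty.$$

The full proof is in Appendix B. It compares just two partitions: the one with a single block, and the one that isolates $X_1$. If consistency held, symmetry would force the second to have posterior probability $o(1/n)$. But its prior probability is at least $\sigma/n$ times that of the first, whatever the value of $\alpha$. The predictive density of $X_1$ given the other observations would therefore have to diverge in probability. This is impossible for a function of total mass one.

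The last step replaces the likelihood condition of Miller and Harrison (2014, Condition 3.2) and its verification (their Theorem 4.1 or 6.2). Symmetry replaces their counting lemma (Lemma 3.5). The prior is compared for each $\alpha$ separately, so the integral asymptotics of Ascolani et al. (2022, Proposition 3) are not needed either.

The same argument applies to any number of components, a case that Lawless et al. (2023) left for further study. Theorem 1 does not depend on this extension.

**Proposition 2** *Let $\pi_1$, $k$ and $Q_0$ be arbitrary, and let $P$ be as in (1) with any $t\ge1$. For every $n\ge t+2$,*

$$\mathbb E\,p(K_n=t|X_{1:n})\le1-\frac{\sigma\rho^2}{4}+\frac{t-1}{n}.$$

## 4. Illustration

The bound can be evaluated without simulation. Take

$$k(\cdot|\theta)=\mathrm{Unif}(\theta-1,\theta+1),\qquad Q_0=P=\mathrm{Unif}(-1,1).$$

Then $m(x)=(2-|x|)/4$ on $[-2,2]$, and

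$$\rho=2\int_0^1\sqrt{(2-x)/8}\,\mathrm dx=\frac{4-\sqrt2}{3}.$$

For $\sigma=1/2$, Theorem 1 shows that the expected posterior probability of more than one cluster exceeds $0.09$, for every $n\ge3$ and every prior on $\alpha$. By contrast, the DP mixture with the same kernel and base measure is consistent under a gamma prior on $\alpha$ with rate at least $38$ (Ascolani et al., 2022, Lemma 1 and Theorem 2).

## 5. Discussion

The inconsistency found by Lawless et al. (2023) comes from one property of the prior: the weight $\alpha+\sigma$ for opening a second cluster is bounded away from zero. The kernel and the base measure affect only the constant $\rho$. For the DP the weight is $\alpha$, which a hyperprior can allow to approach zero, and the argument then fails, as it must.

More generally, the proofs use $\sigma$ only as a constant $c\in(0,1]$ satisfying $\alpha+t\sigma\ge tc$. Both bounds therefore hold, with $c$ in place of $\sigma$, for any joint prior on $(\alpha,\sigma)$ supported where this inequality holds. This includes fixed $\alpha>0$ and random $\sigma$, with $c=\min(1,\alpha/t)$. The simulations of Lawless et al. (2023) suggested that this specification might be consistent. For a fixed kernel and base measure, it is not.

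Our argument does not cover priors under which $\alpha$ and $\sigma$ can be arbitrarily small together. Nor does it identify the limiting posterior of $K_n$.

## Appendix A. Assumptions

For comparison, these are the hypotheses that Lawless et al. (2023) take from Ascolani et al. (2022). Neither Theorem 1 nor Proposition 2 uses them.

1. $\pi_1$ has a Lebesgue density.
2. Near zero, this density lies between two positive multiples of a power of $\alpha$.
3. For some $D,\nu,\lambda>0$ and all $s\ge1$, $\int\alpha^s\pi_1(\mathrm d\alpha)<D\lambda^{-s}\Gamma(\nu+s+1)$.
4. $k(x|\theta)=g(x-\theta)$ on $\mathbb R$, with $g$ positive on an interval $[a,b]$ and zero outside it.
5. $g$ has a bounded derivative on $(a,b)$.
6. $Q_0$ has a bounded Lebesgue density.

## Appendix B. Proof of results

**Proof of Theorem 1.** Fix $n\ge3$. Let $A^{(0)}$ be the partition with one block, and for $1\le i\le n$ let $A^{(i)}$ consist of $\{i\}$ and its complement. With the convention $0/0=0$, put

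$$u=p(A^{(0)}|X_{1:n})=p(K_n=1|X_{1:n}),\qquad v=n\,p(A^{(1)}|X_{1:n}),\qquad r=\frac{m(X_{1:n})}{m(X_{2:n})}.$$

The partitions $A^{(0)},\dots,A^{(n)}$ are distinct. Since the data are i.i.d., the last $n$ of them have the same expected posterior probability. Hence

$$\mathbb E\,v\le\mathbb E(1-u).\tag{6}$$

By (3), $p(A^{(1)}|\alpha)/p(A^{(0)}|\alpha)=(\alpha+\sigma)/(n-1-\sigma)\ge\sigma/n$ for every $\alpha$. So $\sigma\,p(A^{(0)})\le n\,p(A^{(1)})$, and (4) gives

$$\sigma\,u\,m(X_1)\le v\,r.\tag{7}$$

By (5), $r$ has integral at most one as a function of its first argument. Integrating over $X_1$ with $X_{2:n}$ fixed yields

$$\mathbb E\big[r/f(X_1)\big]\le1.\tag{8}$$

Likewise $\mathbb E[m(X_1)/f(X_1)]\le1$.

Now (7) and $\sigma\le1$ imply

$$\sigma\,m(X_1)\le v\,r+(1-u)\,m(X_1)\le(v+1-u)\big(r+m(X_1)\big).$$

Divide by $f(X_1)$, take square roots, and apply the Cauchy–Schwarz inequality. By (6) and (8),

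$$\sigma\rho^2=\left(\mathbb E\sqrt{\frac{\sigma\,m(X_1)}{f(X_1)}}\right)^{2}\le\mathbb E[v+1-u]\;\mathbb E\!\left[\frac{r+m(X_1)}{f(X_1)}\right]\le4\,\mathbb E(1-u).\tag{9}$$

This is the stated bound. By bounded convergence, it excludes convergence to $1$ in probability, so the event $\{p(K_n=1|X_{1:n})\to1\}$ does not have probability one. This event is invariant under finite permutations of an i.i.d. sequence, and every such event has probability zero or one (Hewitt and Savage, 1955). Its probability is therefore zero. ■

**Remark 3** Under the original assumptions, (7) also gives the conclusion in the $\limsup$ form used by Miller and Harrison (2014), through the pointwise bound behind their Theorem 4.1. Assumptions 4 and 5 and the mean value theorem give $M=\sup g<\infty$, so $r\le M$. Write (7) with each index $i$ in place of $1$, and average over $i$:

$$\sigma\,u\cdot\frac1n\sum_{i=1}^nm(X_i)\le M(1-u).$$

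By the strong law of large numbers, almost surely

$$\limsup_{n\to\infty}\,p(K_n=1|X_{1:n})\le\frac{M}{M+\sigma\,\mathbb E\,m(X_1)}<1.$$

**Proof of Proposition 2.** We define new variables $u,v,r$ satisfying (6)–(8). Let $I$ be the event that $\{1\}$ is a block, and put

$$u=p(K_n=t,\,I^c\,|X_{1:n}),\qquad v=\frac nt\,p(K_n=t+1,\,I\,|X_{1:n}).$$

Since $n\ge t+2$, a partition in $\tau_{t+1}(n)$ has at most $t$ singletons, and one in $\tau_t(n)$ has at most $t-1$. By symmetry among the $n$ indices, the first fact gives $\mathbb E\,v\le\mathbb E\,p(K_n=t+1|X_{1:n})\le\mathbb E(1-u)$, which is (6). The second gives

$$\mathbb E\,p(K_n=t|X_{1:n})\le\mathbb E\,u+\frac{t-1}{n}.\tag{10}$$

Let $B=\{B_1,\dots,B_t\}$ range over the partitions of $\{2,\dots,n\}$ into $t$ blocks. Form $B^{\mathrm{new}}$ by adding the block $\{1\}$, and $B^{j}$ by adding $1$ to $B_j$. By (3),

$$\sum_{j=1}^tp(B^j|\alpha)=\frac{n-1-t\sigma}{\alpha+t\sigma}\,p(B^{\mathrm{new}}|\alpha)\le\frac n{t\sigma}\,p(B^{\mathrm{new}}|\alpha).$$

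The inequality between the outer terms survives integration over $\alpha$. Define

$$U(x_{1:n})=\sum_B\sum_{j=1}^tp(B^j)\prod_{S\in B^j}m(x_S),\qquad W(x_{2:n})=\frac nt\sum_Bp(B^{\mathrm{new}})\prod_{S\in B}m(x_S).$$

At the data, (4) reads $u=U/p(X_{1:n})$ and $v=m(X_1)\,W/p(X_{1:n})$. By (5) and the inequality above, $\sigma\int U\,\mathrm dx_1\le W$. Also $W=0$ implies $U=0$, by (5) and because every $p(B^{\mathrm{new}})$ is positive. Thus $r=\sigma U/W$ satisfies (8), and it satisfies (7) with equality.

The derivation of (9) used only (6)–(8), so $\mathbb E\,u\le1-\sigma\rho^2/4$. Together with (10), this proves the claim. ■
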